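# How many steps does sequential screening need in partially linear models?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sequential profile Lasso (SPLasso) of Li, Li, and Tong (2017) selects predictors one at a time. Apart from marginal statistics and tie-breaking, it reads the Gram matrix only in the selected columns. We ask how few steps any rule with this access can take to select all $p_0$ relevant predictors out of $p$, when the predictors are standardised and the smallest eigenvalue of their covariance matrix is at least $\tau$. Without noise, for $p_0\ge2$ and $p\ge p_0^3/\tau^2$, the minimax expected number of steps lies between $p_0/\tau-3\sqrt{p_0/\tau}$ and $p_0/\tau+p_0$. The lower bound covers randomised rules with unlimited computing power. The upper bound comes from a randomised modification of SPLasso that is given the eigenvalue bound. For random samples from a partially linear model, both bounds persist to first order as $p_0\to\infty$. There the upper bound assumes a known error variance and conditions on smoothness, tails, dimension and signal strength. The lower bound assumes a projection smoother and $p_0\ln n=o(\min(n,\ln p))$.

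**KEYWORDS**
Sequential profile Lasso; partially linear model; screening property; minimax lower bound; orthogonal matching pursuit

## 1. Introduction

Genetic and financial studies often record so many predictors that even their correlation matrix is too large to compute. Screening methods avoid this computation. The independence screening of Fan and Lv (2008) uses only marginal correlations with the response. Forward regression (Wang, 2009) and the sequential Lasso (Luo & Chen, 2014) also compute one column of the Gram matrix for each predictor they select. For such methods, the number of steps determines both the cost and the size of the screened model.

We consider the partially linear model

$$Y=g(U)+\boldsymbol X^{\mathrm T}\boldsymbol\beta+\varepsilon, \tag{1}$$

where $g$ is unknown, $\boldsymbol\beta\in\mathbb R^p$ has $p_0$ nonzero entries, and $\varepsilon$ is independent of $(U,\boldsymbol X)$. Liang, Wang, and Tsai (2012) removed $g$ by smoothing and then applied forward regression (PFR). Li, Li, and Tong (2017) applied the sequential Lasso instead and obtained SPLasso. Their Theorem 3.1 bounds the number of steps needed to include every relevant predictor by a quantity of order

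$$p_0\left(\frac{\tau_{\max}}{\tau_{\min}}\right)^2\left(\frac{\|\boldsymbol\beta\|_\infty}{\beta_{\min}}\right)^2. \tag{2}$$

Here $\tau_{\min}$ and $\tau_{\max}$ bound the eigenvalues of the profile covariance matrix, and $\beta_{\min}$ is the smallest nonzero $|\beta_j|$. They also observe that SPLasso, PFR and LARS (Efron et al., 2004) differ in how they score the next predictor. This raises the question of how far (2) can be reduced if the score may be chosen freely.

Earlier results concern particular algorithms or families of algorithms. Suppose that the predictors are standardised and the sparse eigenvalues are at least $\tau$. Away from ties, the sequential Lasso is orthogonal matching pursuit (OMP). Zhang (2011) showed that $4p_0\tau^{-1}\ln(20\tau_{\max}/\tau)$ steps of OMP suffice without noise. Kozbur (2017) bounded the size of the forward regression model by $O(p_0\tau^{-5})$ without using the largest eigenvalue. Somani et al. (2018) showed that OMP can need a number of steps linear in the condition number. Liu and Barber (2020) and Axiotis and Sviridenko (2021) obtained final model sizes linear in the condition number, using methods that may try and discard further predictors. The former also proved optimality within a class of thresholding operators. Lin, Mirrokni, and Woodruff (2026) studied the condition number as a computational barrier in sparse least squares.

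In this paper, we treat all selection rules that read the Gram matrix column by column. We show that the best worst-case number of steps per relevant predictor is asymptotically between $1/\tau$ and $1/\tau+1$, under the conditions of Section 3. In particular, the leading constant as $\tau\to0$ is exactly one. We know of no earlier lower bound for all such rules, and of no earlier procedure shown to attain this constant.

Section 2 defines the class of rules and the new procedure. Section 3 states the results, Section 4 describes the designs behind the lower bounds, and Section 5 concludes. All proofs are in the Appendices.

## 2. Sequential rules and the shifted SPLasso

Let $\gamma_{\min}(\cdot)$ and $\gamma_{\max}(\cdot)$ denote extreme eigenvalues, and let $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$. Put $\boldsymbol X^*=\boldsymbol X-\mathrm E(\boldsymbol X|U)$ and $\Sigma=\operatorname{cov}(\boldsymbol X^*)$. Given $n$ independent observations and a smoother matrix $\mathbf W$ determined by $U_1,\dots,U_n$, define

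$$\widetilde{\boldsymbol Y}=(\mathbf I-\mathbf W)\boldsymbol Y,\qquad \widetilde{\mathbf X}=(\mathbf I-\mathbf W)\mathbf X=(\widetilde{\boldsymbol x}_1,\dots,\widetilde{\boldsymbol x}_p),\qquad \mathbf G=\widetilde{\mathbf X}^{\mathrm T}\widetilde{\mathbf X}/n .$$

For an index set $\mathcal M$, let $\mathbf Q_{\mathcal M}$ be the projection onto the orthogonal complement of the columns of $\widetilde{\mathbf X}_{\mathcal M}$.

A *sequential rule* starts from $\mathcal M_0=\emptyset$ and adds one new index at each step. The index added to $\mathcal M_k$ may be any measurable function of an independent random seed and of

$$\|\widetilde{\boldsymbol Y}\|^2,\qquad \widetilde{\boldsymbol x}_j^{\mathrm T}\widetilde{\boldsymbol Y},\qquad \|\widetilde{\boldsymbol x}_j\|^2,\qquad \widetilde{\boldsymbol x}_j^{\mathrm T}\widetilde{\boldsymbol x}_i\qquad(1\le j\le p,\ i\in\mathcal M_k). \tag{3}$$

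Its *screening time* is $\widehat K=\min\{k:\mathcal M_{\mathcal T}\subset\mathcal M_k\}$.

SPLasso and PFR are sequential rules, provided that ties are broken without reading further entries of $\mathbf G$. The same holds for LARS, forward–backward selection and iterative hard thresholding, if a predictor is counted when it first enters a working model. Methods that transform the whole design, such as that of Wang and Leng (2016), are outside the class.

We now describe the new rule. Rescale the columns so that $\mathbf G$ has unit diagonal. Fix a shift $a\in(0,1)$, and let $\sigma^2$ be the error variance. For the current model $\mathcal M$, put

$$\boldsymbol c=\widetilde{\mathbf X}_{\mathcal M^c}^{\mathrm T}\mathbf Q_{\mathcal M}\widetilde{\boldsymbol Y}/n,\qquad R=\|\mathbf Q_{\mathcal M}\widetilde{\boldsymbol Y}\|^2/n-\sigma^2,$$

$$\mathbf P=\mathbf G_{\mathcal M^c\mathcal M}\left\{(\mathbf G_{\mathcal M\mathcal M}-a\mathbf I)^{-1}-\mathbf G_{\mathcal M\mathcal M}^{-1}\right\}\mathbf G_{\mathcal M\mathcal M^c},$$

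with $\mathbf P=\mathbf 0$ when $\mathcal M=\emptyset$. All three are functions of (3). The matrix $\mathbf P$ is positive semidefinite whenever $\gamma_{\min}(\mathbf G_{\mathcal M\mathcal M})>a$. The *shifted SPLasso* repeats the following two steps.

**[S1]** Solve the second-order cone program

$$\text{minimise }\|\boldsymbol v\|_1\quad\text{subject to}\quad \boldsymbol c^{\mathrm T}\boldsymbol v\ge\sqrt{R\,(1+\boldsymbol v^{\mathrm T}\mathbf P\boldsymbol v)} . \tag{4}$$

If there are several solutions, take the one of least Euclidean norm.

**[S2]** Add the index $j\in\mathcal M^c$ with probability $|v_j|/\|\boldsymbol v\|_1$.

If $\gamma_{\min}(\mathbf G_{\mathcal M\mathcal M})\le a$, or $R\le0$, or (4) is infeasible, we add a maximiser of $|c_j|$ instead.

Setting $a=0$ gives $\mathbf P=\mathbf 0$. The solutions of (4) are then supported on the maximisers of $|c_j|$, and we recover SPLasso. Li et al. (2017) argue that SPLasso improves on PFR because it does not reward correlation with the current model. For $a>0$, program (4) goes further and penalises such correlation. Indeed, its best feasible point with one nonzero entry maximises $c_j^2-RP_{jj}$.

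## 3. Theoretical properties

Throughout, $\tau\in(0,1)$. We begin with the noiseless, or population, problem. Let $\mathcal C(p_0,p,\tau)$ be the class of data sets with $\widetilde{\boldsymbol Y}=\widetilde{\mathbf X}\boldsymbol\beta$, where $\boldsymbol\beta$ has $p_0$ nonzero entries, $\mathbf G$ has unit diagonal, and $\gamma_{\min}(\mathbf G)\ge\tau$. The only randomness here is that of the rule.

**Theorem 3.1:**

*(i) Let $0<a<\tau$ and $K_0=(1+1/a)p_0$. On every member of $\mathcal C(p_0,p,\tau)$, the shifted SPLasso with $\sigma=0$ satisfies*

$$\mathrm E\widehat K\le K_0,\qquad \Pr\big(\widehat K>K_0+7z\sqrt{K_0}\big)\le2e^{-z}\quad(z>0).$$

*(ii) Let $p_0\ge2$ and $p\ge p_0^3/\tau^2$. For every sequential rule, some member of $\mathcal C(p_0,p,\tau)$ gives*

$$\mathrm E\widehat K\ge p_0/\tau-3\sqrt{p_0/\tau}.$$

*(iii) Let $m\ge4$ be an integer, $\tau<1/(2m)$, $p_0$ be even, and $p\ge2mp_0/\tau$. For every sequential rule, some member of $\mathcal C(p_0,p,\tau)$ with $\gamma_{\max}(\mathbf G)\le3m^2$ gives*

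$$\mathrm E\widehat K\ge(1-3/m-2m\tau)\,p_0/\tau .$$

*In (ii) and (iii), all nonzero coefficients equal one.*

Letting $a\uparrow\tau$, we obtain under the assumptions of (ii) that

$$\frac{p_0}{\tau}-3\sqrt{\frac{p_0}{\tau}}\ \le\ \inf_{\text{rules}}\ \sup_{\mathcal C(p_0,p,\tau)}\mathrm E\widehat K\ \le\ \frac{p_0}{\tau}+p_0 . \tag{5}$$

Thus the coefficient ratio and $\tau_{\max}$ can be removed from (2), while one power of the smallest eigenvalue must remain. Part (iii) shows that a large fixed bound on $\gamma_{\max}$ changes the leading constant only slightly. For example, take $p_0=100$ and $\tau=0.01$. Then (5) places the minimax value between 9,700 and 10,100, whereas the bound of Zhang (2011) for OMP exceeds 300,000.

For random samples from model (1), we use the following regularity conditions.

**(C1)** $\Sigma$ has unit diagonal and $\gamma_{\min}(\Sigma)\ge\tau$, where $\tau$ is fixed.

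**(C2)** $U\in[0,1]$. For a constant $C$, the functions $g$ and $\mathrm E(X_j|U=\cdot)$ are $C$-Lipschitz, and $\mathrm E\{\exp(tX_j^*)|U\}\le\exp(Ct^2)$ for all $t$ and $j$. The error is $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed and known.

**(C3)** With $\ell_n=\ln(np)$, we have $p_0^2\ell_n/n\to0$ and $p_0\ell_n/n+n^{-1/2}=o(\beta_{\min}^2)$.

Condition (C3) follows from the rate conditions of Li et al. (2017). We need no upper bound on $\gamma_{\max}(\Sigma)$ or on the coefficients. On the other hand, our tail condition is stronger than theirs, and they do not assume that $\sigma^2$ is known.

**Theorem 3.2:** *Suppose that (C1)–(C3) hold and $p_0\to\infty$. Let $\mathbf W$ average over $\lceil\sqrt n\rceil$ equal subintervals of $[0,1]$. For any fixed $a\in(0,\tau)$ and $\epsilon>0$, the shifted SPLasso satisfies*

$$\Pr\big\{\widehat K\le(1+1/a+\epsilon)p_0\big\}\to1 .$$

The lower bounds of Theorem 3.1 do not transfer automatically to random samples. The fluctuations in the columns that a rule has read carry information about the entries that it has not read. The next theorem accounts for this.

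**Theorem 3.3:** *Fix $\tau$ and $\sigma>0$, and let $p_0\ge2$. Let $\mathbf W$ be an orthogonal projection of rank at most $n/2$. Put $K_*=p_0/\tau-2\sqrt{p_0/\tau}$, and consider any sequence of sequential rules.*

*(i) If $p_0$ is fixed, there is a model with Gaussian predictors and $p\le p_0/\tau$, not depending on $n$, that satisfies (C1)–(C3) and*

$$\limsup_{n\to\infty}\Pr(\widehat K\ge K_*)>0 .$$

*(ii) Suppose that $p_0\ln n=o(\min(n,\ln p))$, and let $\beta_0=\beta_{0,n}\in(0,1]$. There are models with Gaussian predictors and all nonzero coefficients equal to $\beta_0$ that satisfy (C1), (C2) and*

$$\Pr(\widehat K\ge K_*)\to1 .$$

The model in part (i) meets every condition that Li et al. (2017) place on the distribution of the data, including both eigenvalue bounds. Hence, with a projection smoother, those conditions cannot give any sequential rule the screening property in fewer than $K_*$ steps. The failure probability in (i) may be small. In (ii) it tends to one, but $\gamma_{\max}(\Sigma)$ is unbounded.

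Theorems 3.2 and 3.3(ii) apply together when, for instance, $p_0\asymp n^{0.1}$, $\ln p\asymp n^{0.2}$ and $\beta_{\min}\asymp n^{-0.05}$. The optimal number of steps per relevant predictor is then asymptotically between $1/\tau$ and $1/\tau+1$.

## 4. Unfavourable designs

**Example 4.1:** Take integers $q\ge2$ and $N,m\ge1$, and numbers $\rho\in(0,1-\tau)$ and $\theta\in[0,1-\rho]$, such that

$$\frac1\rho+\frac{N}{1-\tau-\rho}\le\frac q\tau . \tag{6}$$

Let $F$, $\xi_1,\dots,\xi_N$ and the $\zeta_j$ be independent standard normal variables. Independently, let $A_1,\dots,A_q$ be centred and jointly normal, with unit variances and correlations $-1/(q-1)$. Thus $\sum_jA_j=0$.

There are $q$ relevant predictors, and $N$ clusters of $m$ irrelevant predictors each. They are given by $X_j=\sqrt\rho\,F+Z_j$, where

$$Z_j=\begin{cases}\sqrt{1-\rho-\theta}\,A_j+\sqrt\theta\,\zeta_j,& j\text{ relevant},\\ \sqrt{1-\tau-\rho}\;\xi_l+\sqrt\tau\,\zeta_j,& j\text{ in cluster }l.\end{cases}$$

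The relevant coefficients are equal. By Lemma A.4, the covariance matrix satisfies (C1).

For $\theta=0$, the relevant predictors are equicorrelated, and each irrelevant predictor is their average plus noise. This is the form of Example 4.2 of Li et al. (2017), from which the construction is adapted. We have tuned the correlations and let the noise be shared within clusters. All predictors now have the same covariance with the response. Selecting an irrelevant one identifies its cluster and nothing else.

**Example 4.2:** Suppose that $x=p_0(1-\tau)/\tau>4$. In Example 4.1, take

$$q=p_0,\qquad \rho=(1-\tau)/\sqrt x,\qquad N=\lfloor(\sqrt x-1)^2\rfloor .$$

Then $(1-\tau-\rho)(q/\tau-1/\rho)=(\sqrt x-1)^2$, so (6) holds. Since $p_0+x=p_0/\tau$,

$$p_0+N\ge p_0+x-2\sqrt x\ge K_*,\qquad p_0+N\le p_0/\tau,\qquad 1-\tau-\rho\ge(1-\tau)/2. \tag{7}$$

If $x\le4$, then $K_*\le p_0$. In that case Theorems 3.1(ii) and 3.3 follow from $\widehat K\ge p_0$, so their proofs assume $x>4$.

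**Example 4.3:** For $m\ge4$ and $\tau<1/(2m)$, take $p_0/2$ independent copies of Example 4.1 with

$$q=2,\qquad\theta=0,\qquad\rho=m\tau,\qquad N=\lfloor\{1-(m+1)\tau\}(2-1/m)/\tau\rfloor .$$

Then (6) holds and $1\le N\le2/\tau$. There are at most $2mp_0/\tau$ predictors. By Lemma A.4, the largest eigenvalue is at most $m\tau(2+Nm)+m\le3m^2$.

## 5. Conclusion and discussion

We have located the minimax screening time of sequential rules, asymptotically, to within one step per relevant predictor. The obstruction is a set of about $p_0(1-\tau)/\tau$ clusters, each of which looks like the true model until one of its members is selected.

The upper bound measures progress by the residual of the shifted form $\mathbf G-a\mathbf I$. The residual correlations for this form depend on $\boldsymbol\beta$ and cannot be observed. Program (4) finds a single distribution on the predictors under which they are large on average, for every $\boldsymbol\beta$ compatible with the data. This is why the rule is randomised.

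Several questions remain. For fixed $\tau$, we have not closed the gap between $1/\tau$ and $1/\tau+1$. We do not know whether the leading constant can be attained when $\sigma^2$ or $\tau$ is unknown, and we do not claim that SPLasso itself attains it. Theorem 3.3 covers regression splines and bin averages, but not the local linear smoother. Finally, the results concern the worst case, and we have not studied the numerical performance of the shifted rule.

## Appendices

In Lemmas A.1–A.3 the data are fixed. Write $\widetilde{\boldsymbol Y}=\widetilde{\mathbf X}\boldsymbol\beta+\boldsymbol r$ and $K_0=(1+1/a)p_0$. For an integer $K\ge1$, put

$$\eta=\sqrt{K/a}\,\|\widetilde{\mathbf X}^{\mathrm T}\boldsymbol r/n\|_\infty,\qquad \delta=\frac{6\eta}{a\beta_{\min}}+\frac{\eta^2+\big|\|\boldsymbol r\|^2/n-\sigma^2\big|}{a\beta_{\min}^2}.$$

These three lemmas use the following assumption.

**(A)** $\mathbf G$ has unit diagonal, its principal submatrices of order at most $K+p_0$ have smallest eigenvalue larger than $a$, and $\delta\le1/4$.

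For $|\mathcal M|\le K$, let $\boldsymbol b=\boldsymbol\beta_{\mathcal M^c}$, $s=|\mathcal M_{\mathcal T}\setminus\mathcal M|$ and $\mathbf S=\widetilde{\mathbf X}_{\mathcal M^c}^{\mathrm T}\mathbf Q_{\mathcal M}\widetilde{\mathbf X}_{\mathcal M^c}/n$. Define

$$\mathbf B=\mathbf S-\mathbf P-a\mathbf I,\quad \boldsymbol d=(\mathbf S-\mathbf P)\boldsymbol b,\quad \Psi(\mathcal M)=\boldsymbol b^{\mathrm T}\mathbf B\boldsymbol b,\quad D=\Psi(\mathcal M)+a\|\boldsymbol b\|^2,\quad L=\|\boldsymbol b\|_1 .$$

The matrix $\mathbf B$ is the Schur complement of $\mathbf G_{\mathcal M\mathcal M}-a\mathbf I$ in $\mathbf G-a\mathbf I$. Hence $\Psi(\mathcal M)$ is the minimum of $(\boldsymbol\beta-\boldsymbol w)^{\mathrm T}(\mathbf G-a\mathbf I)(\boldsymbol\beta-\boldsymbol w)$ over $\boldsymbol w$ supported on $\mathcal M$, and (A) gives $\Psi(\mathcal M)\ge0$. If $|\mathcal M|<K$ and $j\notin\mathcal M$, then $0<B_{jj}\le1-a$, so

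$$\Psi(\mathcal M)-\Psi(\mathcal M\cup\{j\})=\frac{(\mathbf B\boldsymbol b)_j^2}{B_{jj}}\ge\frac{(d_j-a\beta_j)^2}{1-a}. \tag{A.1}$$

When $s\ge1$, we write $u_j=L|d_j|/D$.

### Appendix 1. Some lemmas

**Lemma A.1:** *Suppose that (A) holds, $|\mathcal M|<K$ and $s\ge1$. Then $R>0$, program (4) is feasible, and its solution satisfies*

$$\sum_{j\notin\mathcal M}\frac{|v_j|}{\|\boldsymbol v\|_1}\,u_j\ge1-\delta .$$

**Proof:** Let $\boldsymbol e=\widetilde{\mathbf X}_{\mathcal M^c}^{\mathrm T}\mathbf Q_{\mathcal M}\boldsymbol r/n$ and $e_0=\|\mathbf Q_{\mathcal M}\boldsymbol r\|^2/n-\sigma^2$. By (A), $\|(\mathbf I-\mathbf Q_{\mathcal M})\boldsymbol r\|^2/n\le\eta^2$. Therefore

$$\|\boldsymbol e\|_\infty\le2\eta,\qquad |e_0|\le\eta^2+\big|\|\boldsymbol r\|^2/n-\sigma^2\big| .$$

Since $D\ge aL\beta_{\min}\ge a\beta_{\min}^2$, it follows that

$$3L\|\boldsymbol e\|_\infty+|e_0|\le\delta D. \tag{A.2}$$

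Put $h=\boldsymbol b^{\mathrm T}\mathbf P\boldsymbol b\ge0$ and $D'=D-2L\|\boldsymbol e\|_\infty-|e_0|>0$. We have

$$\boldsymbol c=\mathbf S\boldsymbol b+\boldsymbol e,\qquad \boldsymbol b^{\mathrm T}\mathbf S\boldsymbol b=D+h,\qquad R=D+h+2\boldsymbol b^{\mathrm T}\boldsymbol e+e_0 .$$

Thus $R\ge D'+h>0$ and $2\boldsymbol c^{\mathrm T}\boldsymbol b-R=D+h-e_0\ge D'+h$. Consequently,

$$\boldsymbol c^{\mathrm T}\boldsymbol b\ge\tfrac12(R+D'+h)\ge\sqrt{R(D'+h)} .$$

This says that $\boldsymbol b/\sqrt{D'}$ is feasible in (4). Hence the solution is nonzero and satisfies $\|\boldsymbol v\|_1\le L/\sqrt{D'}$.

Next, the constraint and the Cauchy–Schwarz inequality give

$$\boldsymbol c^{\mathrm T}\boldsymbol v\ge\sqrt{(D'+h)(1+\boldsymbol v^{\mathrm T}\mathbf P\boldsymbol v)}\ge\sqrt{D'}+\sqrt{h\,\boldsymbol v^{\mathrm T}\mathbf P\boldsymbol v}\ge\sqrt{D'}+\boldsymbol v^{\mathrm T}\mathbf P\boldsymbol b ,$$

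which is a form of Aczél's inequality. Since $\boldsymbol c-\mathbf P\boldsymbol b=\boldsymbol d+\boldsymbol e$, we obtain $\boldsymbol v^{\mathrm T}(\boldsymbol d+\boldsymbol e)\ge\sqrt{D'}$. Dividing by $\|\boldsymbol v\|_1$ and using (A.2),

$$\sum_j\frac{|v_j||d_j|}{\|\boldsymbol v\|_1}\ge\frac{D'}L-\|\boldsymbol e\|_\infty\ge(1-\delta)\frac DL .\qquad\square$$

**Lemma A.2:** *Suppose that (A) holds. For $|\mathcal M|\le K$, define*

$$H(\mathcal M)=\min_{\omega\ge0}\Big\{\omega^2\Psi(\mathcal M)+\frac1a\sum_{j\in\mathcal M_{\mathcal T}\setminus\mathcal M}(1-a\omega|\beta_j|)^2\Big\},\qquad \Phi(\mathcal M)=\frac{H(\mathcal M)+(2+a)s}{1+a}.$$

*Then $0\le\Phi(\mathcal M)\le K_0$. If $|\mathcal M|<K$, $s\ge1$ and $j\notin\mathcal M$, then*

$$\Phi(\mathcal M)-\Phi(\mathcal M\cup\{j\})\ge\max\Big\{1+\frac{2(u_j-1)}{1+a},\ \frac{u_j^2}3\Big\}. \tag{A.3}$$

**Proof:** Taking $\omega=0$ gives $0\le H\le s/a$. Hence $0\le\Phi\le s(1+a)/a\le K_0$.

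The expression in braces equals $s/a-2\omega L+\omega^2D$, so it is minimised at $\omega=L/D$. We use this same $\omega$ to bound $H(\mathcal M\cup\{j\})$ from above. Write $u=u_j=\omega|d_j|$, and let $\Delta H$ and $\Delta\Phi$ be the decreases in $H$ and $\Phi$.

Suppose first that $\beta_j=0$. By (A.1),

$$(1+a)\Delta\Phi=\Delta H\ge\frac{u^2}{1-a}\ge2u-(1-a)=(1+a)+2(u-1).$$

This also shows that $\Delta\Phi\ge u^2$.

Suppose next that $\beta_j\ne0$, and put $y=a\omega|\beta_j|$. The $j$th term leaves the sum. By (A.1) and the Cauchy–Schwarz inequality,

$$\Delta H\ge\frac{(u-y)^2}{1-a}+\frac{(y-1)^2}{a}\ge(u-1)^2 .$$

Since $s$ decreases by one,

$$\Delta\Phi\ge1+\frac{(u-1)^2+1}{1+a}\ge1+\frac{2(u-1)}{1+a}.$$

Finally, $\Delta\Phi\ge\{(u-1)^2+3\}/2=3u^2/8+(u-4)^2/8\ge u^2/3$. $\square$

**Lemma A.3:** *Suppose that (A) holds, and let $T=\min(\widehat K,K)$ for the shifted SPLasso. Then $(1-2\delta)\mathrm ET\le K_0$ and*

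$$\Pr\big\{(1-2\delta)T>K_0+7z\sqrt{K_0}\big\}\le2e^{-z}\qquad(z>0).$$

**Proof:** For $k\le T$, let $u^{(k)}$ be the value of $u_j$ for the index chosen at step $k$. Put $V=\sum_{k\le T}(1-\delta-u^{(k)})$. Summing (A.3) gives, on every path,

$$(1-2\delta)T\le K_0+\frac{2V}{1+a},\qquad \sum_{k\le T}(u^{(k)})^2\le3K_0. \tag{A.4}$$

By Lemma A.1, the conditional mean of $u^{(k)}$ given the past is at least $1-\delta$. As $T$ is a bounded stopping time, $\mathrm EV\le0$. This proves the first claim.

Let $t=1/(2\sqrt{3K_0})$, so that $0\le tu^{(k)}\le1/2$. We have $e^{-y-y^2}\le1-y$ on $[0,1/2]$. Hence the conditional mean of

$$\exp\{t(1-\delta-u^{(k)})-t^2(u^{(k)})^2\}$$

is at most $e^{t(1-\delta)}\{1-t(1-\delta)\}\le1$. Optional stopping and (A.4) now give $\mathrm Ee^{tV}\le e^{1/4}$. Therefore $\Pr(V>z/t)\le2e^{-z}$. Since $2/t\le7\sqrt{K_0}$, the second claim follows from (A.4). $\square$

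**Lemma A.4:** *The covariance matrix $\Sigma$ of Example 4.1 has unit diagonal, and*

$$\tau\le\gamma_{\min}(\Sigma)\le\gamma_{\max}(\Sigma)\le\rho(q+Nm)+\max(2,m).$$

**Proof:** The claim about the diagonal is immediate. For a vector $\boldsymbol w$, let $t_0$ be its sum over the relevant indices, and let $t_l$ be its sum over cluster $l$. The covariance matrix of the relevant $Z_j$ dominates $\tau(\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/q)$, because $1-\rho>\tau$. Hence

$$\boldsymbol w^{\mathrm T}\Sigma\boldsymbol w-\tau\|\boldsymbol w\|^2\ge E-\frac{\tau t_0^2}q,\qquad E=\rho\Big(\sum_{l=0}^Nt_l\Big)^2+(1-\tau-\rho)\sum_{l=1}^Nt_l^2 .$$

Write $t_0=\sum_{l=0}^Nt_l-\sum_{l=1}^Nt_l$. The Cauchy–Schwarz inequality and (6) give $t_0^2\le qE/\tau$, which proves the lower bound.

For the upper bound, the common factor contributes a matrix of norm $\rho(q+Nm)$. The covariance matrix of the $Z_j$ is block diagonal. Its relevant block has norm at most $q/(q-1)\le2$, and each cluster block has norm at most $m$. $\square$

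### Appendix 2. Proof of Theorem 3.1

Part (i) is Lemma A.3 with $\boldsymbol r=\mathbf 0$, $\sigma=0$ and $K=p$.

For the lower bounds, let $\mathbf G$ be the direct sum of $p_0/q$ copies of the covariance matrix in Example 4.1, with $\theta=0$. Complete it to order $p$ by an identity block of irrelevant predictors. Set the relevant coefficients to one. Following Yao (1977), we average over inputs, here by permuting the predictors uniformly at random.

Fix a cluster. Call its union with the $q$ relevant predictors of the same copy the *pool*. Every pool member has $G_{jj}=1$ and $(\mathbf G\boldsymbol\beta)_j=\rho q$. Any predictor outside the pool has the same Gram entry, $\rho$ or $0$, with all pool members.

Condition on the seed and on the positions of all predictors outside the pool. Until the rule selects from the pool, the quantities (3) do not depend on the arrangement inside it. The first pool position selected is therefore fixed. It holds a cluster member with probability $m/(m+q)$, and in that case an irrelevant predictor from this cluster is selected before step $\widehat K$. Summing over clusters gives

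$$\mathrm E\widehat K\ge p_0+\frac{p_0N}{q}\cdot\frac m{m+q}. \tag{A.5}$$

Some fixed permutation then also satisfies (A.5).

For (ii), use Example 4.2 with $m=Np_0$. It needs $p_0(1+N^2)\le p_0^3/\tau^2$ predictors. By (7), the right-hand side of (A.5) is at least

$$p_0+N-1\ge p_0/\tau-3\sqrt{p_0/\tau}.$$

For (iii), use Example 4.3. The right-hand side of (A.5) is at least

$$\frac{p_0(N+1)}2\cdot\frac m{m+2}\ge\frac{p_0}\tau\{1-(m+1)\tau\}\Big(1-\frac1{2m}\Big)\Big(1-\frac2m\Big)\ge\frac{p_0}\tau\Big(1-2m\tau-\frac3m\Big).\qquad\square$$

### Appendix 3. Proof of Theorem 3.2

Let $J=\lceil\sqrt n\rceil$, and let $\boldsymbol x_j^*$ be the vector of the $n$ values of $X_j^*$. The matrix $\mathbf W$ is an orthogonal projection of rank at most $J$. If $\boldsymbol f$ lists the values of a $C$-Lipschitz function at $U_1,\dots,U_n$, then $\|(\mathbf I-\mathbf W)\boldsymbol f\|_\infty\le C/J$.

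Given the $U_i$, each $\boldsymbol x_j^*$ has independent sub-Gaussian entries. A union bound over $j$ and over a net of the unit sphere in the range of $\mathbf W$ gives $\max_j\|\mathbf W\boldsymbol x_j^*\|^2=O_P(J+\ell_n)$. Bernstein's inequality gives

$$\max_{j,k}|\boldsymbol x_j^{*\mathrm T}\boldsymbol x_k^*/n-\Sigma_{jk}|=O_P(\sqrt{\ell_n/n}).$$

Also $\boldsymbol r=(\mathbf I-\mathbf W)(\boldsymbol g+\boldsymbol\varepsilon)$, where $\boldsymbol g$ lists the $g(U_i)$ and $\boldsymbol\varepsilon$ is normal and independent of the design. These facts imply

$$\max_{j,k}|G_{jk}-\Sigma_{jk}|+\|\widetilde{\mathbf X}^{\mathrm T}\boldsymbol r/n\|_\infty=O_P(\sqrt{\ell_n/n}),\qquad \|\boldsymbol r\|^2/n-\sigma^2=O_P(n^{-1/2}).$$

Standardisation multiplies the columns and the coefficients by factors that are uniformly $1+O_P(\sqrt{\ell_n/n})$, and it leaves $\boldsymbol r$ unchanged. So these bounds continue to hold.

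Take $K=\lceil(1+1/a+\epsilon)p_0\rceil+1$. Principal submatrices of order at most $K+p_0$ have smallest eigenvalue at least $\tau-O_P(p_0\sqrt{\ell_n/n})$. Moreover, $\eta^2=O_P(p_0\ell_n/n)$. By (C3), $\delta=o_P(1)$, and (A) holds with probability tending to one.

Lemma A.3 with $z=p_0^{1/4}$ now shows that $\min(\widehat K,K)\le(1+1/a+\epsilon)p_0$ with probability tending to one. Since $K$ exceeds this bound, the minimum equals $\widehat K$ on that event. $\square$

### Appendix 4. Proof of Theorem 3.3

Take $g=0$, and let $U$ be uniform and independent of $\boldsymbol X$. Condition on $U_1,\dots,U_n$. In an orthonormal basis of the range of $\mathbf I-\mathbf W$, the profiled data are $\nu$ independent copies of $(\boldsymbol X,Y)$, where $n/2\le\nu\le n$. All estimates below are uniform in $\nu$. We use Example 4.2. By (7), $\widehat K\ge K_*$ whenever the first $N$ selections are irrelevant.

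**Part (i).** Take $m=1$, $\theta=0$, $p=p_0+N$ and unit coefficients. For each of the finitely many sets $\mathcal T$ of size $p_0$, let $\Gamma_{\mathcal T}$ be the covariance matrix of $(\boldsymbol X,Y)$ when $\mathcal T$ is the relevant set. This matrix is nonsingular. Call an entry *$\mathcal T$-visible* unless it is an off-diagonal entry of the $\mathcal T\times\mathcal T$ block. There is a single symmetric array $\Gamma$ that agrees with every $\Gamma_{\mathcal T}$ on its $\mathcal T$-visible entries.

Under the model indexed by $\mathcal T$, write the matrix of sample inner products as $\nu\Gamma_{\mathcal T}+\sqrt\nu\,\mathbf E$. In fixed dimension, the centred and scaled Wishart matrix $\mathbf E$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices. For identity covariance this is a special case of the Wishart approximation of Bubeck et al. (2016), and the general case follows by congruence. Hence, for some $c>0$, every event determined by the $\mathcal T$-visible entries and the seed satisfies

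$$\Pr\nolimits_{\mathcal T}(\cdot)\ge c\Pr\nolimits_0(\cdot)-o(1).$$

Here $\Pr_0$ is the law of $\nu\Gamma+\sqrt\nu\,\mathbf E_0$, where the symmetric matrix $\mathbf E_0$ has independent uniform entries on $[-1,1]$ on and above the diagonal. We extend the rule arbitrarily to arrays that are not Gram matrices.

Let $\mathcal E_{\mathcal T}$ be the event that $\mathcal M_N=\mathcal T^c$. It is determined by the $\mathcal T$-visible entries and the seed. These events partition the sample space, so

$$\sum_{\mathcal T}\Pr\nolimits_{\mathcal T}(\mathcal E_{\mathcal T})\ge c-o(1).$$

Therefore $\limsup_n\Pr_{\mathcal T}(\mathcal E_{\mathcal T})>0$ for some fixed $\mathcal T$.

**Part (ii).** Take $m=\lfloor(p-p_0)/N\rfloor$ and $\theta=n^{-3}$. Let any remaining predictors be independent standard normal, and permute all predictors uniformly at random. It suffices to prove the claim on average over the permutation. Bold letters denote the $\nu$-vectors of the variables in Example 4.1, and constants $C$ depend only on $\tau$.

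The response is

$$\beta_0p_0\sqrt\rho\,\boldsymbol F+\beta_0\sqrt\theta\sum_{j\in\mathcal M_{\mathcal T}}\boldsymbol\zeta_j+\boldsymbol\varepsilon .$$

Deleting the middle term changes the joint law by at most $\sqrt{\theta p_0n}/(2\sigma)=o(1)$ in total variation. We delete it.

Suppose that a relevant predictor is selected within $N$ steps. At the first such step, some cluster has not yet been visited. Fix a cluster $l$ and a relevant predictor $j$, and define the pool as in Appendix 2. Let $\mathcal E_{lj}$ be the event that the first selection from the pool occurs within $N$ steps and is $j$. We shall prove that

$$\Pr(\mathcal E_{lj})\le n^{CN}/m+O(n^{-3}). \tag{A.6}$$

There are $Np_0=o(n^2)$ pairs $(l,j)$, and $N\ln n=o(\ln m)$. A union bound then completes the proof.

*Removing adaptivity.* We use a rotation argument of the kind in Braverman et al. (2020). Condition on $\boldsymbol F$, $\boldsymbol\varepsilon$, the seed, and the positions and values of all predictors outside the pool. Let $\mathbf Z$ have as columns the vectors $\boldsymbol Z_i$ of the pool, ordered by position. Given the arrangement of the pool, the law of $\mathbf Z$ is invariant under left multiplication by orthogonal matrices.

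Put $k=N+1$. Apply Gram–Schmidt to $\boldsymbol F$, $\boldsymbol\varepsilon$ and the columns selected before the first selection from the pool, stopping after $k$ vectors. If necessary, complete the sequence by a fixed rule. This gives orthonormal vectors $\boldsymbol w_1,\dots,\boldsymbol w_k$.

Up to step $N$ and before it selects from the pool, the rule sees only functions of the column norms of $\mathbf Z$ and of the products $\boldsymbol w_i^{\mathrm T}\mathbf Z$. Each $\boldsymbol w_i$ is determined by the norms and the earlier products.

For $i=1,\dots,k$ in turn, apply an orthogonal map that fixes the first $i-1$ coordinate vectors and sends the current image of $\boldsymbol w_i$ to the $i$th. This map depends only on the column norms and the first $i-1$ rows of the current matrix. Both are invariant under every orthogonal map that fixes those coordinate vectors. Hence each operation preserves the law of the matrix, given the arrangement.

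For each pool position $i$, let $O_i\in\mathbb R^{k+1}$ consist of the first $k$ entries of its column and the sum of squares of the other $\nu'=\nu-k$ entries. Let $I$ be the position of predictor $j$. We have shown that

$$\Pr(\mathcal E_{lj})\le\sup_\psi\Pr\{\psi(O_1,\dots,O_{m+p_0})=I\},$$

where the supremum is over measurable functions.

*Changing measure.* Condition on $\boldsymbol A_1,\dots,\boldsymbol A_{p_0}$, on $\boldsymbol\xi_l$ and on the arrangement. The $O_i$ are then independent. Let $f_1$ be the density of $O_I$, and let $f_0$ be the common density for cluster members.

If $O_I$ were drawn from $f_0$, position $I$ would be exchangeable with the $m$ cluster positions. Any $\psi$ would then succeed with probability at most $1/(m+1)$. Hence, for every $\Lambda>0$,

$$\Pr(\mathcal E_{lj})\le\frac\Lambda{m+1}+\Pr\{f_1(O_I)>\Lambda f_0(O_I)\}. \tag{A.7}$$

Under $f_1$, the first $k$ coordinates are independent normal with variance $\theta$. The last is $\theta$ times an independent noncentral $\chi^2_{\nu'}$ variable. Such a variable has a central $\chi^2_2$ summand, so its density is at most $1/2$. Thus $f_1\le\theta^{-k/2-1}\le n^{3k}$.

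To bound $f_0(O_I)$ from below, let $t$ be the last coordinate of $O_I$. Let $y$ be the norm of the last $\nu'$ entries of $\sqrt{1-\tau-\rho}\,\boldsymbol\xi_l$. With probability $1-O(n^{-3})$, the first $k$ entries of $\boldsymbol Z_j$ and $\boldsymbol\xi_l$ are $O(\sqrt{\ln n})$, and

$$t=(1-\rho)\nu'+O(\sqrt{n\ln n}),\qquad y^2=(1-\tau-\rho)\nu'+O(\sqrt{n\ln n}).$$

On this event, $y\asymp\sqrt n$ by (7), and the first $k$ factors of $f_0(O_I)$ have product at least $n^{-Ck}$.

The last factor is the density at $t$ of $(y+\sqrt\tau\zeta)^2+\tau V$, where $\zeta\sim\mathcal N(0,1)$ and $V\sim\chi^2_{\nu'-1}$ are independent. By Chebyshev's inequality, $|V-(\nu'-1)|\le2\sqrt n$ with probability at least $1/2$. For such $V$, the number $w=t-\tau V$ equals $y^2+O(\sqrt{n\ln n})$, so $\sqrt w-y=O(\sqrt{\ln n})$. The density of $(y+\sqrt\tau\zeta)^2$ at $w$ is then at least

$$\frac1{2\sqrt{2\pi\tau w}}\exp\Big\{-\frac{(\sqrt w-y)^2}{2\tau}\Big\}\ge n^{-C}.$$

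It follows that $f_1(O_I)\le n^{CN}f_0(O_I)$ with probability $1-O(n^{-3})$. Taking $\Lambda=n^{CN}$ in (A.7) proves (A.6), and hence the theorem. $\square$
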